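\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,xspace}
\usepackage[sf,bf]{titlesec}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\let\le\leqslant
\let\ge\geqslant
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\msgn}{msgn}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{\mathrm F}}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\nuc}[1]{\lVert #1\rVert_{\mathrm{nuc}}}
\newcommand{\spec}[1]{\lVert #1\rVert_{\mathrm S}}
\newcommand{\hG}{\widehat G}
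\newcommand{\tU}{\widetilde U}
\newcommand{\tnu}{\widetilde\nu}
\newcommand{\bs}{\overline\sigma}
\newcommand{\PL}{P\L{}\xspace}
\newcommand{\Muon}{\textsc{Muon}\xspace}
\newcommand{\PolarGrad}{\textsc{PolarGrad}\xspace}
\newcommand{\PolarSGD}{\textsc{PolarSGD}\xspace}

\title{\PolarGrad: A Short Convergence Proof\\ from the Mean Singular Value of the Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\PolarGrad moves a matrix parameter along the orthogonal polar factor of its gradient, scaled by the nuclear norm. For smooth Polyak--\L{}ojasiewicz objectives with condition number $\kappa_H$, Lau, Long and Su proved that each step contracts the optimality gap by $1-1/(r\kappa_H)$ and also by $1-1/(\kappa_G^2\kappa_H)$, where $r$ and $\kappa_G$ are the rank and the condition number of the gradient. In this paper, we obtain both rates from a single chain of three inequalities. Two of them are the hypotheses, and the third says that no singular value exceeds the largest. The shorter proof also replaces $\kappa_G^2$ by $\kappa_G$, which is the optimal exponent. We then give a proof of a few lines for the stochastic and inexact versions of the theorem, which allows stochastic learning rates of order $1/r$ instead of $1/r^2$.
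\end{abstract}

\section{Introduction}
Optimizers that act on the singular values of a matrix gradient have attracted wide interest since the success of \Muon \cite{jordan} in language model training. Steepest descent in the spectral norm \cite{carlson,bernstein} is the basic example: it sets the positive singular values of the gradient to one and multiplies the result by the nuclear norm. Lau, Long and Su \cite{lls} developed this update into the \PolarGrad family and interpreted it as preconditioning against gradient anisotropy.

Their main convergence theorem \cite[Theorem~3.2]{lls} gives two linear rates, one governed by the rank of the gradient and one by its condition number. After a common descent estimate, their proof divides into two branches. The first compares the nuclear and Frobenius norms directly. The second bounds each of these norms in terms of the smallest singular value, and then eliminates that value. It is natural to ask whether the two rates have a common cause.

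\paragraph{Contributions.}
We show that they do. At the prescribed learning rate, \PolarGrad is a gradient step in which every positive singular value is replaced by their mean $\bs$. Written this way, the descent estimate leads in one line to the factor $1-(\bs/\sigma_1)/\kappa_H$. Both rates can be read off from it, so the branching disappears, and with it the square on the gradient condition number (Theorem~\ref{thm:main}). The original proof is already elementary, so the saving in length is necessarily modest. The saving is larger for the companion results \cite[Theorems~3.3, 3.5 and~3.6]{lls}, whose proofs take several pages and which we recover in about half a page (Theorems~\ref{thm:inexact} and~\ref{thm:sgd}). Two examples show that neither the exponent of the gradient condition number nor the presence of a noise floor is an artifact of these short arguments. No result of \cite{lls} is used.

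\paragraph{Notation.}
We write $\ip{A}{B}\coloneqq\tr(A^\top B)$ on $\RR^{m\times n}$, and $\fro{\cdot}$, $\nuc{\cdot}$, $\spec{\cdot}$ for the Frobenius, nuclear and spectral norms. If $A=\sum_{i=1}^r\sigma_iu_iv_i^\top$ is a compact singular value decomposition (SVD), with $\sigma_1\ge\dots\ge\sigma_r>0$, then $\nuc{A}=\sum_i\sigma_i$ and the orthogonal polar factor is $\msgn(A)\coloneqq\sum_{i=1}^ru_iv_i^\top$, with $\msgn(0)\coloneqq0$. The matrices $u_iv_i^\top$ are orthonormal for $\ip{\cdot}{\cdot}$.

\section{Related Work}
We review the closest analyses and indicate which ingredients come from them.

\subsection{Convergence of Polar Gradient Methods}
The closest work after \cite{lls} is by Lau and Su \cite[Appendix~F.2.2]{lausu}. They derive a descent lemma for \PolarGrad from alignment and norm identities, relate the one-step decrease to the stable rank of the gradient, and prove linear convergence at constant learning rates. Our one spectral inequality, $\fro{G}^2\le\spec{G}\nuc{G}$, is the standard link between the nuclear norm and the stable rank, and we claim no novelty for it. The point here is to express the rate through the mean singular value; see Remark~\ref{rem:compare}.

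Davis and Drusvyatskiy \cite{davis} compare spectral and Euclidean steps through the ratio of the nuclear and Frobenius norms of the gradient. The mean singular value appears in the work of Nguyen et al.\ \cite{nguyen}, where it sets a learning rate threshold for descent of the unscaled polar step. On quadratics, Jawanpuria, Garai and Mishra \cite{jawanpuria} obtain a rate for \PolarGrad in terms of the total curvature. Shumaylov et al.\ \cite{shumaylov} study updates $\ip{G}{D}D$ for general directions $D$, through alignment and boundedness conditions and a one-step expansion that allows sampled gradients. Section~\ref{subsec:inexact} takes the same view of an inexact polar factor.

\subsection{Sign Descent and Biased Gradient Methods}
Combining a descent estimate with gradient domination is Polyak's argument \cite{polyak}. Karimi, Nutini and Schmidt \cite{karimi} applied it to scaled sign descent, the vector analogue of \PolarGrad; see also \cite{li}. For the rank-based rate alone, this standard argument is as short as ours. In the stochastic case, absorbing a gradient error into the descent term at the price of a noise floor is a familiar device, used for biased gradients in \cite{ajalloeian}; Flynn \cite{flynn} gave an earlier analysis of stochastic steepest descent in general norms. Proposition~\ref{prop:floor} adapts a counterexample for sign methods due to Karimireddy et al.\ \cite{karimireddy}.

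\section{Polar Gradient Methods}
We state the results in this section and prove them in Section~\ref{sec:proofs}.

\subsection{Convergence Analysis with Exact Polar Factors}\label{subsec:exact}
Given $X_0\in\RR^{m\times n}$ and learning rates $\gamma_k>0$, \PolarGrad is the iteration
\begin{equation}\label{eqn:polargrad}
(\forall k\in\NN)\quad G_k=\nabla f(X_k),\qquad X_{k+1}=X_k-\gamma_k\nuc{G_k}\msgn(G_k).
\end{equation}
For a rank-deficient gradient the polar factor is the compact one, as in the proofs of \cite{lls}. Our hypotheses are those of \cite[Assumption~3.1]{lls}.

\begin{assumption}\label{ass:base}
The function $f\colon\RR^{m\times n}\to\RR$ has minimum value $f^\star$, is $L$-Lipschitz smooth, and satisfies the $\mu$-Polyak--\L{}ojasiewicz (\PL) condition, where $0<\mu\le L$. In particular, for all $X$ and $Y$,
\begin{align}
f(Y)&\le f(X)+\ip{\nabla f(X)}{Y-X}+\frac L2\fro{Y-X}^2,\label{eqn:smooth}\\
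\fro{\nabla f(X)}^2&\ge2\mu\,(f(X)-f^\star).\label{eqn:PL}
\end{align}
\end{assumption}
The condition $\mu\le L$ is automatic for nonconstant $f$: take $Y=X-\nabla f(X)/L$ in \eqref{eqn:smooth} and compare with \eqref{eqn:PL}. We put $\kappa_H\coloneqq L/\mu$ and $\Delta_k\coloneqq f(X_k)-f^\star$. If $G_k=0$, then $\Delta_k=0$ and a deterministic iteration stays at $X_k$, so the deterministic statements concern steps with $G_k\ne0$. For such a step, let $r_k$ be the rank of $G_k$ and define
\[
\kappa_{G_k}\coloneqq\frac{\sigma_1(G_k)}{\sigma_{r_k}(G_k)},\qquad
\bs_k\coloneqq\frac1{r_k}\sum_{i=1}^{r_k}\sigma_i(G_k),\qquad
\rho_k\coloneqq\frac{\bs_k}{\sigma_1(G_k)}.
\]

\begin{theorem}[\PolarGrad]\label{thm:main}
Under Assumption~\ref{ass:base}, the iteration \eqref{eqn:polargrad} with $\gamma_k=1/(Lr_k)$ obeys
\[
\Delta_{k+1}\le\Bigl(1-\frac{\rho_k}{\kappa_H}\Bigr)\Delta_k,
\qquad\text{and}\qquad
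\rho_k\ge\max\Bigl\{\frac1{r_k},\frac1{\kappa_{G_k}}\Bigr\}.
\]
\end{theorem}

Since $\kappa_{G_k}\ge1$, this contains both contraction factors of \cite[Theorem~3.2]{lls}, namely $1-1/(r_k\kappa_H)$ and $1-1/(\kappa_{G_k}^2\kappa_H)$. It also shows that gradient conditioning improves on the rank-based rate as soon as $\kappa_{G_k}<r_k$, whereas the earlier bounds required $\kappa_{G_k}^2<r_k$. The next result shows that the guaranteed relative decrease in one step has the right order.

\begin{proposition}[Optimal exponents]\label{prop:sharp}
For every integer $\kappa\ge1$ and all $0<\mu\le L$, there are $f$ satisfying Assumption~\ref{ass:base} and $X_0$ with $\kappa_{G_0}=\kappa$ and $r_0=\kappa+1$ for which the step of Theorem~\ref{thm:main} gives
\[
\frac{\Delta_0-\Delta_1}{\Delta_0}\le\frac{4\rho_0}{\kappa_H}=\frac{8}{r_0\kappa_H}\le\frac{8}{\kappa_{G_0}\kappa_H}.
\]
\end{proposition}

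\begin{remark}[Where the square came from]\label{rem:compare}
The second branch of the proof in \cite{lls} replaces every singular value by $\sigma_r$ in $\nuc{G}^2$ and by $\sigma_1$ in $\fro{G}^2$, and so loses the factor $\kappa_G$ twice. Our proof cancels one copy of $\nuc{G}$ before $\sigma_r$ enters. Passing to the stable rank $s\coloneqq\fro{G}^2/\sigma_1^2$, by way of $\nuc{G}^2\ge s\fro{G}^2$, would keep the square. Indeed, it puts $s/r$, the mean of $(\sigma_i/\sigma_1)^2$, in the place of $\rho$, the mean of $\sigma_i/\sigma_1$. For the spectrum $(\kappa,1,\dots,1)$, these tend to $\kappa^{-2}$ and $\kappa^{-1}$ as $r\to\infty$.
\end{remark}

\subsection{Convergence Analysis with Inexact Polar Oracles and Stochastic Gradients}\label{subsec:inexact}
In practice one has an estimate $\hG_k$ of $G_k$ and an approximation $\tU_k$ of its polar factor. The update is then
\begin{equation}\label{eqn:realized}
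(\forall k\in\NN)\quad\tnu_k=\ip{\hG_k}{\tU_k},\qquad X_{k+1}=X_k-\gamma\,\tnu_k\tU_k.
\end{equation}

\begin{assumption}\label{ass:oracle}
There are constants $\varepsilon\in[0,1)$ and $R\ge1$ such that $\spec{\tU_k-\msgn(\hG_k)}\le\varepsilon$ and $\fro{\tU_k}^2\le R$ for all $k$.
\end{assumption}
Let $r_{\max}$ bound the ranks of the matrices $\hG_k$, as it does in the proofs of \cite{lls}; the value $\min\{m,n\}$ is always allowed. An exact oracle has $\varepsilon=0$ and $R=r_{\max}$. The inexact oracle of \cite[Assumption~3.3]{lls} has a spectral error at most $\varepsilon_{\max}$ and an orthogonality defect at most $\delta_{\max}$, the latter being understood there to give $\fro{\tU_k}^2\le r_{\max}(1+\delta_{\max})$. It corresponds to
\begin{equation}\label{eqn:dictionary}
\varepsilon=\varepsilon_{\max},\qquad R=r_{\max}(1+\delta_{\max}).
\end{equation}

\begin{theorem}[\PolarGrad with inexact polar oracles]\label{thm:inexact}
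Under Assumptions~\ref{ass:base} and~\ref{ass:oracle}, the iteration \eqref{eqn:realized} with $\hG_k=G_k$ and $\gamma=c/(LR)$, where $c\in(0,2)$, obeys
\[
\Delta_{k+1}\le\Bigl(1-c(2-c)(1-\varepsilon)^2\frac{r_k\rho_k}{R\kappa_H}\Bigr)\Delta_k.
\]
\end{theorem}
Substituting \eqref{eqn:dictionary} and using $r_k\rho_k\ge1$ gives \cite[Theorem~3.5]{lls} with the same constant. For the stochastic method \PolarSGD, let $\Ex_k$ denote expectation conditional on the history up to and including $X_k$.

\begin{assumption}\label{ass:noise}
For some $\varsigma>0$ and all $k$, we have $\Ex_k\hG_k=G_k$ and $\Ex_k\fro{\hG_k-G_k}^2\le\varsigma^2$.
\end{assumption}

\begin{theorem}[\PolarSGD with exact or inexact polar oracles]\label{thm:sgd}
Under Assumptions~\ref{ass:base}--\ref{ass:noise}, the iteration \eqref{eqn:realized} with $0<\gamma\le1/(LR)$ obeys
\[
(\forall k\in\NN)\quad\Ex\Delta_k\le\exp\Bigl(-\frac{\gamma\mu(1-\varepsilon)^2}{2}\,k\Bigr)\Delta_0+\frac{2R\varsigma^2}{\mu(1-\varepsilon)^2}.
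\]
\end{theorem}
Theorems~3.3 and~3.6 of \cite{lls} assert a bound $O(\exp(-C_1k)+C_2\varsigma^2)$ for $\gamma\le(1-\varepsilon)^2/(LR^2)$, with exact and inexact oracles respectively. This range lies inside ours, so both follow. The noise floor in Theorem~\ref{thm:sgd} does not shrink with $\gamma$, and under these assumptions it cannot.

\begin{proposition}[Noise floor]\label{prop:floor}
For all $\mu,\varsigma>0$, there is a problem on $\RR^{2\times2}$ satisfying Assumptions~\ref{ass:base} and~\ref{ass:noise} with $L=\mu$, and a starting point, such that exact \PolarSGD has $\Delta_k=\varsigma^2/(4\mu)$ for all $k$ under every learning rate schedule.
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{subsec:exact}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G_k=\sum_{i=1}^r\sigma_iu_iv_i^\top$ be a compact SVD and write $\bs=\bs_k$. In the orthonormal system $(u_iv_i^\top)_{i\le r}$, the gradient has coordinates $\sigma_i$, and the step $X_k-X_{k+1}$ has all coordinates equal to $\bs/L$. By \eqref{eqn:smooth}, then $\sigma_i\le\sigma_1$, then \eqref{eqn:PL},
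\[
\Delta_k-\Delta_{k+1}
\ge\sum_{i=1}^r\Bigl(\frac{\bs\sigma_i}{L}-\frac{\bs^2}{2L}\Bigr)
=\frac{\bs}{2L}\sum_{i=1}^r\sigma_i
\ge\frac{\bs}{2L\sigma_1}\sum_{i=1}^r\sigma_i^2
\ge\frac{\rho_k}{\kappa_H}\Delta_k.
\]
The mean $\bs$ is at least $\sigma_1/r$ and at least $\sigma_r$, which is the bound on $\rho_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Put $r=\kappa+1$. On $\RR^{r\times r}$, take $f(X)=\frac\mu2\fro{X}^2$ and $X_0=\Diag(\kappa,1,\dots,1)$. Then $G_0=\mu X_0$, $\bs_0=2\mu\kappa/r$, $\rho_0=2/r$ and $\Delta_0=\mu\kappa r/2$. By convexity,
\[
\Delta_0-\Delta_1\le\ip{G_0}{X_0-X_1}=\frac{r\bs_0^2}{L}=\frac{8\kappa}{r^2\kappa_H}\Delta_0\le\frac{8}{r\kappa_H}\Delta_0.\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{subsec:inexact}}
Both theorems follow from two estimates that hold for every realization of $\hG_k$. Let $\hG_k=\sum_i\sigma_iu_iv_i^\top$ be a compact SVD. Since $u_i^\top\msgn(\hG_k)v_i=1$, Assumption~\ref{ass:oracle} gives
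\begin{equation}\label{eqn:align}
\tnu_k=\sum_i\sigma_i\,u_i^\top\tU_kv_i\ge(1-\varepsilon)\nuc{\hG_k}.
\end{equation}
Next, put $z_k\coloneqq\ip{\hG_k-G_k}{\tU_k}$, so that $\ip{G_k}{\tU_k}=\tnu_k-z_k$. Then \eqref{eqn:smooth} and $\fro{\tU_k}^2\le R$ give
\begin{equation}\label{eqn:descent}
\Delta_{k+1}\le\Delta_k-\gamma\Bigl(1-\frac{\gamma LR}2\Bigr)\tnu_k^2+\gamma\,\tnu_kz_k.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:inexact}]
Here $z_k=0$ and $\gamma LR=c$. As before, $\sigma_i\le\sigma_1$ and \eqref{eqn:PL} yield
\[
\nuc{G_k}^2=r_k\rho_k\,\sigma_1\sum_i\sigma_i\ge r_k\rho_k\fro{G_k}^2\ge2\mu r_k\rho_k\Delta_k.
\]
Hence \eqref{eqn:align} and \eqref{eqn:descent} give $\Delta_k-\Delta_{k+1}\ge\frac{c}{LR}(1-\frac c2)(1-\varepsilon)^2\cdot2\mu r_k\rho_k\Delta_k$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Using $\gamma LR\le1$ and $\tnu_kz_k\le\tnu_k^2/4+z_k^2$ in \eqref{eqn:descent}, we get
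\[
\Delta_{k+1}\le\Delta_k-\frac\gamma4\tnu_k^2+\gamma z_k^2.
\]
The Cauchy--Schwarz inequality gives $\Ex_kz_k^2\le R\varsigma^2$. By \eqref{eqn:align}, $\nuc{\cdot}\ge\fro{\cdot}$, Jensen's inequality and \eqref{eqn:PL},
\[
\Ex_k\tnu_k^2\ge(1-\varepsilon)^2\,\Ex_k\fro{\hG_k}^2\ge(1-\varepsilon)^2\fro{G_k}^2\ge2\mu(1-\varepsilon)^2\Delta_k.
\]
Thus $\Ex\Delta_{k+1}\le(1-q)\Ex\Delta_k+\gamma R\varsigma^2$, where $q\coloneqq\gamma\mu(1-\varepsilon)^2/2\in(0,1/2]$. Summing the geometric series gives $\Ex\Delta_k\le e^{-qk}\Delta_0+\gamma R\varsigma^2/q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
Take $f(X)=\frac\mu4(\tr X)^2$. Its gradient $\frac\mu2(\tr X)I_2$ is $\mu$-Lipschitz and satisfies \eqref{eqn:PL} with equality. Let $\hG_k=G_k\pm\frac{\varsigma}{\sqrt2}\Diag(1,-1)$ with independent fair signs, so that Assumption~\ref{ass:noise} holds, and choose $X_0$ with $\tr X_0=\varsigma/\mu$. Whenever $\tr X_k=\varsigma/\mu$, we have $G_k=\frac\varsigma2I_2$, and hence $\msgn(\hG_k)=\pm\Diag(1,-1)$. This matrix has trace zero. By induction, $\tr X_k=\varsigma/\mu$ and $\Delta_k=\varsigma^2/(4\mu)$ for all $k$.
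\end{proof}

\section{Discussion}
Two choices account for the brevity of these proofs. In the deterministic case, we keep the mean singular value until the last line, where the rank and the gradient condition number appear as two ways of bounding one ratio. In the stochastic case, we absorb the noise into $\tnu_k^2$ before taking expectations. The proofs in \cite{lls} first take expectations of the descent and noise terms separately. They then need a second-moment upper bound, a term in $\sqrt{\Delta_k}$, an auxiliary parameter and a quadratic inequality for the learning rate, none of which arises here. We have not treated momentum, the unscaled matrix sign update, or the accuracy of particular polar oracles. We also leave open the sharp dependence of the noise floor on the rank.

\end{document}
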